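# A Short Proof of the Ball Density Theorem for Infections in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—An operator sees one snapshot of reports from sick nodes and must decide whether the sickness is spreading along a weighted network or striking at random. The Ball Density Algorithm of Milling, Caramanis, Mannor and Shakkottai decides by looking for a ball with many reports. Their main theorem concerns $n$-node graphs that satisfy a speed and a spread condition. It says that the algorithm succeeds if at most $(1-\epsilon)n$ nodes are infected on average and the epidemic has had time to fill a test ball, each test ball having at least $\log^2 n$ nodes. We give a short, self-contained proof that replaces the two Chernoff bounds of the original by a known double count and Chebyshev's inequality. It applies to every reporting probability $q\ge 17/(\epsilon^2\log n)$, and so to every positive constant. A restriction on $q$ is implicit in the original argument. We show that one is necessary and find the best constant in it.**

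## I. Introduction

A wave of failures or illnesses calls for one response if it is contagious and another if it is not. The evidence is often a single list of affected nodes, from which many true cases are missing. When transmission rates vary between edges, the outline of the affected region is also irregular.

Milling, Caramanis, Mannor and Shakkottai [7] proposed ignoring the outline and testing the interior. If each sick node reports with probability $q$, then a ball inside an epidemic has report density near $q$. A random sickness that spares a fixed fraction of the network gives a lower density in every large ball. Theorem 3 of [7] turns this observation into a guarantee, and the purpose of this paper is to prove that guarantee with as few tools as possible.

### A. Related Work

The testing problem is studied for unweighted graphs in [6], and a local test for very noisy data is given in [5]. The Ball Density Algorithm is a scan statistic in the sense of [1]. The only proof of its guarantee that we know is the one in [7]. That proof quotes Chernoff bounds for both tails (Lemma 1 there), derives a theorem for each kind of error (Theorems 1 and 2), and combines them. We keep its geometric idea, which is to examine the ball around the source.

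The double count that we use is not new. Bounding a tail through the probability that a few coordinates all equal 1 goes back to Schmidt, Siegel and Srinivasan [9]. The idea is developed by Impagliazzo and Kabanets [3], Linial and Luria [4], and recently Saks, Srinivasan and Valieva [8]. Closest is Theorem 3.5 of Hązła and Holenstein [2]. Our Lemma 1 is their argument applied to a randomly chosen ball, and the comparison with an integral in Section IV also has a counterpart in their paper. Using Chebyshev's inequality on the planted set is standard in the analysis of scan tests.

### B. Main Contributions and Discussion

The whole proof is in Section III. To bound false alarms, we poll a few nodes of a random ball and estimate in two ways the chance that all of them report. To bound missed epidemics, we use the variance of one binomial variable.

The argument in [7] is already brief once Chernoff's bounds are granted, so the gain is modest and lies in what the proof rests on.

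- No exponential bound for the lower tail is quoted or proved.
- One poll bounds the false alarm probability of the entire scan. There is no moment generating function, optimization or entropy estimate, and the only analytic fact used is $1-x\le e^{-x}$.
- The poll does not require independent reports. It therefore also handles the false positives of [7], which make the reports dependent (Section V).

One point about the statement needs care. The model of [7] allows $q$ to decrease with $n$, and its Theorem 3 prints no limit on the rate, although the union bound in its proof needs one. Without a limit the statement is false. We make the condition explicit, and Section IV identifies the best constant in it. Sections IV and V are not needed for the main proof. We do not treat the relative version of the algorithm or the results on missing edges.

## II. Model and Algorithm

The model and notation come from [7]. Logarithms are natural. Parameters other than $\epsilon$ may depend on $n$ unless they are called constant, and "with high probability" means with probability tending to 1 as $n\to\infty$.

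### A. The Infection Process

Let $G=(V,E)$ be a weighted graph with $n$ nodes. An *epidemic* starts at a random source and crosses each edge after an independent exponential delay whose mean is the weight of the edge. It is observed at time $t$. In a *random sickness*, the nodes are infected independently with probability $p$.

In both cases $S$ denotes the infected set. The value of $p$ is chosen so that the two processes have the same expected size $pn$.

### B. The Reporting Process

Given the infection, each node of $S$ reports independently with probability $q>0$. The reporting nodes form the set $S_{\rm rep}$.

### C. Graphs

Let $\mathrm{Ball}(G,i,\rho)$ be the set of nodes at weighted distance less than $\rho$ from $i$. The graph comes from a family, possibly random. It is *acceptable* if the family satisfies the following two conditions.

*Definition 1 (speed):* There are positive constants $s_{(-)},s_{(+)}$ such that, whenever $t\to\infty$, an epidemic with source $i$ satisfies, with high probability,
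$$\mathrm{Ball}(G,i,s_{(-)}t)\subseteq S\subseteq \mathrm{Ball}(G,i,s_{(+)}t).$$

*Definition 2 (spread):* There are fixed increasing invertible functions $b_{(-)},b_{(+)}$ such that, with high probability, every node $i$ and every $0<\rho\le\mathrm{diam}(G)$ satisfy
$$b_{(-)}(\rho)<|\mathrm{Ball}(G,i,\rho)|<b_{(+)}(\rho).$$

### D. Algorithm

The Ball Density Algorithm has a radius $m$ and a threshold $d$. Write $B_i=\mathrm{Ball}(G,i,m)$, and call $B_i$ *dense* if at least $d|B_i|$ of its nodes report. The algorithm answers Epidemic if some $B_i$ is dense, and Random Sickness otherwise. A Type I error is a false alarm, and a Type II error is a missed epidemic.

As in [7], the radius will satisfy
$$b_{(-)}^{-1}(\log^2 n)<m<s_{(-)}t. \tag{1}$$
The hypothesis $t>b_{(-)}^{-1}(\log^2 n)/s_{(-)}$ of [7] says that this range is nonempty.

We let $K\ge\log^2 n$ be any number such that, with high probability, every $B_i$ has at least $K$ nodes. Under (1) the choice $K=\log^2 n$ is always available. Indeed, Definition 2 applies if $m\le\mathrm{diam}(G)$, and otherwise $B_i=V$.

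## III. Fundamental Problem and Main Result

We start with the poll. A few given nodes are unlikely all to report, but this becomes much more likely when they are drawn from a dense ball. Dense balls must therefore be rare.

**Lemma 1:** Let $B_1,\dots,B_n$ be fixed sets of at least $K$ nodes each. Let $0<d\le1$, and let $r$ be a positive integer with $r-1<dK$. Suppose that any $r$ distinct nodes all report with probability at most $\theta^r$. Then the probability $\alpha$ that some $B_i$ is dense satisfies
$$\alpha\le n\prod_{j=0}^{r-1}\frac{\theta}{d-j/K}.$$

*Proof:* Independently of the reports, choose $i$ uniformly and draw $r$ nodes from $B_i$ uniformly without replacement. Call the poll *unanimous* if they all report. If we fix the polled nodes first, the hypothesis gives $P(\text{unanimous})\le\theta^r$.

Now fix the reports first, and suppose that some set is dense. With probability at least $1/n$ we choose a dense set, say of size $k$. After $j<r$ reporting nodes have been drawn from it, the next node reports with probability at least $(dk-j)/(k-j)\ge d-j/K$. Hence
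$$\frac{\alpha}{n}\prod_{j=0}^{r-1}\Big(d-\frac jK\Big)\le P(\text{unanimous})\le\theta^r. \qquad\blacksquare$$

The following is Theorem 3 of [7], with its requirement on $q$ written out.

**Theorem 1:** Fix $0<\epsilon<1$. Let $G$ be acceptable, let the expected number of infected nodes be at most $(1-\epsilon)n$, and let $m$ satisfy (1). Suppose that $q$ is constant or, more generally, that for large $n$
$$qK\ge 17\,\epsilon^{-2}\log n. \tag{2}$$
Then both error probabilities of the Ball Density Algorithm with $d=(1-\epsilon/2)q$ tend to 0.

*Proof:* Suppose first that the sickness is random, and fix a graph in which every $B_i$ has at least $K$ nodes. Take $r=\lceil\epsilon qK/4\rceil$, so that $d-j/K\ge(1-3\epsilon/4)q$ for $0\le j\le r-1$. Any $r$ distinct nodes all report with probability $(pq)^r\le((1-\epsilon)q)^r$. Lemma 1 and (2) give
$$\alpha\le n\Big(\frac{1-\epsilon}{1-3\epsilon/4}\Big)^r\le n(1-\epsilon/4)^r\le n e^{-\epsilon^2qK/16}\le n^{-1/16}.$$

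Suppose next that there is an epidemic with source $i$. Condition (1) forces $t\to\infty$ and $m<s_{(-)}t$, so with high probability $B_i\subseteq S$ and $k=|B_i|\ge K$. Fix any such graph, source and infected set. The number $X$ of reports in $B_i$ is binomial, with mean $qk$ and variance at most $qk$. The algorithm can err only if $X<dk$, and Chebyshev's inequality gives
$$P(X<dk)\le\frac{qk}{(\epsilon qk/2)^2}\le\frac{4}{\epsilon^2qK}\to0. \qquad\blacksquare$$

The proof uses only the lower bounds in Definitions 1 and 2. With $K=\log^2 n$, condition (2) reads $q\ge17/(\epsilon^2\log n)$. Larger balls permit proportionally smaller reporting probabilities.

## IV. Rare Reports

The poll size above was chosen for easy arithmetic. A poll about twice as large gives the best possible constant in (2). Put $\theta=(1-\epsilon)q$ and $d=(1-\epsilon/2)q$, and define
$$h=\frac1q\int_\theta^d\log\frac x\theta\,dx=\Big(1-\frac\epsilon2\Big)\log\frac{1-\epsilon/2}{1-\epsilon}-\frac\epsilon2 .$$
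Since $\log(x/\theta)\ge(x-\theta)/x\ge(x-\theta)/q$ on $[\theta,d]$, we have $h\ge\epsilon^2/8$.

**Theorem 2:** Let $c>0$ be constant, and replace (2) by $qK\ge c\log n$. Then Theorem 1 remains true if $c>1/h$. It is false if $c<1/h$: on cycles, with $q=c/\log n$ and $K=\log^2n$, its other hypotheses can hold while the Type I error probability tends to 1.

*Proof:* Let $c>1/h$. The epidemic case is unchanged, since $qK\to\infty$. For a random sickness, apply Lemma 1 with $r=\lceil(d-\theta)K\rceil$. The points $d-j/K$, for $0\le j\le r-1$, are the right endpoints of a partition of $[\theta,d]$ into intervals of length at most $1/K$. The function $\log(x/\theta)$ is nonnegative and increasing there, so
$$\sum_{j=0}^{r-1}\log\frac{d-j/K}{\theta}\ge K\int_\theta^d\log\frac x\theta\,dx=hqK.$$
Thus $\alpha\le ne^{-hqK}\le n^{1-ch}\to0$.

Now let $c<1/h$, and let $G$ be the $n$-cycle with unit weights. A ball of radius $\rho\le\mathrm{diam}(G)$ has $2\lceil\rho\rceil-1$ nodes. So Definition 2 holds with $b_{(-)}(\rho)=\max(\rho/2,\,2\rho-2)$ and $b_{(+)}(\rho)=2\rho+1$. The two ends of an epidemic advance as independent Poisson processes of rate 1 until the cycle is covered. So Definition 1 holds with $s_{(-)}=1/2$ and $s_{(+)}=2$.

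The expected size of the epidemic grows continuously from 1 towards $n$ and is at most $1+2t$. Choose $t$ so that it equals $(1-\epsilon)n$. Then $p=1-\epsilon$ and $t\ge((1-\epsilon)n-1)/2$. Hence $m=\lceil\frac12\log^2n\rceil+2$ satisfies (1) for large $n$, and every ball has $k=2m-1=\log^2n+O(1)$ nodes.

With $q=c/\log n$, set
$$\mu=\theta k=(1-\epsilon)c\log n+o(1),\qquad \ell=\lceil dk\rceil=(1-\epsilon/2)c\log n+O(1).$$
Under a random sickness, a given ball is dense with probability at least
$$\binom k\ell\theta^\ell(1-\theta)^{k-\ell}\ge\frac{\mu^\ell}{\ell!}\Big(1-\frac\ell k\Big)^\ell(1-\theta)^k .$$
Both $\ell^2/k$ and $k\theta^2$ are bounded. By Stirling's formula the right side is therefore
$$\exp\Big(-\ell\log\frac\ell\mu+\ell-\mu+O(\log\ell)\Big)=n^{-ch+o(1)}.$$
The cycle contains $\lfloor n/k\rfloor=n^{1-o(1)}$ disjoint balls, and their reports are independent. The probability that none of them is dense is at most $\exp(-n^{1-ch+o(1)})$, which tends to 0. ∎

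For comparison, the tail bound used in [7] is $\exp(-\epsilon^2qK/(12(1-\epsilon)))$ in our notation, which suffices when $c>12(1-\epsilon)/\epsilon^2$. Since $1/h\le8/\epsilon^2$, Theorem 2 includes that range for all $\epsilon\le1/3$. We make no claim at $c=1/h$.

## V. False Positives

In the noisy model of [7], a constant $f\ge0$ is given, and $\lfloor f|S_{\rm rep}|\rfloor$ further nodes report. They are drawn uniformly from $V$ with replacement, and $\bar S_{\rm rep}$ denotes the set of all reporting nodes. The reports are now dependent, so a Chernoff bound for independent trials does not apply directly. Lemma 1 does apply, and it gives Theorem 5 of [7], again with an explicit condition on $q$.

**Theorem 3:** Fix $0<\epsilon<1$ and $f\ge0$. Let $G$ be acceptable, let the expected number of infected nodes be at most $(1-\epsilon)n/(1+f)$, and let $m$ satisfy (1). Suppose that $qK\ge33\,\epsilon^{-2}\log n$ for large $n$. Then both error probabilities of the Ball Density Algorithm, run on $\bar S_{\rm rep}$ with $d=(1-\epsilon/2)q$, tend to 0.

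*Proof:* A dense ball stays dense when reports are added, so the epidemic case follows from Theorem 1.

For a random sickness, fix a graph in which every $B_i$ has at least $K$ nodes. Put $M=|\bar S_{\rm rep}|$, and this time let $\theta=(1-7\epsilon/8)q$. We have $M\le(1+f)|S_{\rm rep}|$, and the right side has mean at most $(1-\epsilon)qn$ and variance at most $(1+f)qn$. Since $qn\ge qK\to\infty$, Chebyshev's inequality gives
$$P(M>\theta n)\le\frac{64(1+f)}{\epsilon^2qn}\to0.$$

Condition on a value $M\le\theta n$. By symmetry, $\bar S_{\rm rep}$ is a uniformly random set of $M$ nodes. So any $r$ distinct nodes all report with probability at most $(M/n)^r\le\theta^r$. Lemma 1 with $r=\lceil\epsilon qK/4\rceil$ bounds the conditional probability of a false alarm by
$$n\Big(\frac{1-7\epsilon/8}{1-3\epsilon/4}\Big)^r\le n(1-\epsilon/8)^r\le ne^{-\epsilon^2qK/32}\le n^{-1/32}. \qquad\blacksquare$$

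## VI. Conclusion

On acceptable graphs, and in the range of sizes and radii considered in [7], the guarantee for the Ball Density Algorithm follows from one poll and one variance. It holds whenever a fully infected test ball is expected to produce at least $c\log n$ reports for a constant $c>1/h$, and no constant below $1/h$ suffices in general. With a larger constant and a correspondingly smaller infection, the same poll covers randomly placed false positives.
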